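# Rational Compromise Is Expensive: A Quantitative Arrow Theorem for Bargaining with Direction Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta et al. proposed that a mediator bargain using only each agent's most preferred direction, which can be estimated from comparisons. We ask what is lost by keeping the directions and discarding the comparisons. Consider smooth, strongly convex costs on a state space whose dimension exceeds the number of agents. We prove that every continuous, Pareto optimal solution whose choices are consistent with some social ranking is either a dictatorship or needs $\Omega(\varepsilon^{-2})$ direction queries to be located within distance $\varepsilon$. The exponent is exact: an ordinal egalitarian solution needs $O(\varepsilon^{-2})$ directions, although $O(\log^2(1/\varepsilon))$ comparisons suffice for it. The barrier disappears if we ask only for independence of irrelevant alternatives. For every condition number, we construct a single-valued, symmetric, Pareto optimal solution that satisfies this axiom and needs $O(\log(1/\varepsilon))$ directions.

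## 1 Introduction

We study a mediator who must select a state for several agents and can ask each of them only for a normalized cost gradient. Gupta et al. [1] introduced this model together with the Direction-based Bargaining Solution (DiBS). They showed that the Nash and Kalai–Smorodinsky solutions cannot be found in it, because those solutions change under monotone transformations that directions do not detect.

That argument says nothing about *ordinal* solutions, which are unaffected by such transformations. In our setting the direction field determines an agent's preferences completely, so no information is missing in principle. The issue is how many queries are needed. Directions can be estimated cheaply from comparisons, and for a single agent either oracle locates the optimum quickly. We show that the two oracles differ sharply once agents must compromise.

1. *Can a mediator with direction oracles efficiently follow a consistent social ranking?*

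   **Contribution 1.** Not without a dictator. A Pareto optimal solution that follows a ranking and makes even one nondegenerate compromise needs $\Omega(\varepsilon^{-2})$ direction queries (Theorem 1). In dimension greater than the number of agents, every continuous such solution that avoids these compromises is a dictatorship (Theorem 2).

2. *Is this the true rate, and is the oracle responsible for it?*

   **Contribution 2.** Yes to both. An egalitarian solution attains $O(\varepsilon^{-2})$ with directions and $O(\log^2(1/\varepsilon))$ with comparisons (Theorem 3).

3. *Does the barrier apply to the weaker consistency axiom considered in [1], independence of irrelevant alternatives?*

   **Contribution 3.** No. Reweighting the agents' directions gives a unique solution that satisfies this axiom and is computable with $O(\log(1/\varepsilon))$ directions, at every condition number (Theorem 4).

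## 2 On rational bargaining solutions and related work

**Notation.** Norms of vectors are Euclidean, $\mathbf 1$ is the all-ones vector, and vector inequalities hold in every coordinate. For a scalar function, $\|\cdot\|_\infty$ is the supremum norm.

**Bargaining games.** Fix $\kappa>1$. Let $\mathcal C_\kappa$ be the set of $C^2$ costs $\ell:\mathbb R^n\to\mathbb R$ with $\mu I\preceq\nabla^2\ell\preceq\kappa\mu I$ for some $\mu>0$. A *game* consists of a profile $\boldsymbol\ell=(\ell^1,\dots,\ell^N)\in\mathcal C_\kappa^N$, with $N\ge2$, and a nonempty compact convex feasible set $S$.

Agent $i$'s *preferred state* $x^{*,i}$ minimizes $\ell^i$ on $\mathbb R^n$, and its *favorite* minimizes $\ell^i$ on $S$. A *solution* assigns a state $f(\boldsymbol\ell,S)\in S$ to every game. Like DiBS, our solutions use no disagreement penalties. Unlike [1], we do not assume that all Pareto points are interior to $S$. Under that assumption, shrinking $S$ could never remove a Pareto point.

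**Oracles.** A *direction query* at $x$ returns $-u^i(x)$, where $u^i=\nabla\ell^i/\|\nabla\ell^i\|$ and $u^i(x^{*,i})=0$. A *comparison query* returns the sign of $\ell^i(x)-\ell^i(x')$. The mediator knows $S$, $\kappa$ and the preferred states. It may query adaptively anywhere in $\mathbb R^n$, and only queries are counted.

A game has *radius* $R$ if $S$ and the preferred states lie within distance $R$ of the origin. Let $Q_f(\varepsilon,R)$ be the least number of direction queries with which a deterministic mediator can output a point within $\varepsilon$ of $f(\boldsymbol\ell,S)$ in every such game. Define $Q_f^{\rm rand}$ likewise for randomized mediators that succeed with probability at least $2/3$.

**Axiom 1 (Weak Pareto optimality).** No point of $S$ gives every agent a strictly lower cost than $f(\boldsymbol\ell,S)$.

**Axiom 2 (Independence of irrelevant alternatives, IIA).** If $f(\boldsymbol\ell,S)\in S'\subseteq S$, then $f(\boldsymbol\ell,S')=f(\boldsymbol\ell,S)$.

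**Axiom 3 (Rationality).** For each profile, say that $f(\boldsymbol\ell,S)$ is revealed better than every other point of $S$. The transitive closure $\succ$ of this relation is irreflexive.

**Axiom 4 (Continuity).** $f(\boldsymbol\ell,S)$ is continuous under Hausdorff convergence of $S$ and locally uniform $C^2$ convergence of the costs.

Axiom 3 is the strong axiom of revealed preference [2], and it implies Axiom 2. It holds whenever $f$ is the unique optimizer of an objective that does not depend on $S$, as for Nash's product [3]. The objective may depend on the profile in any way. We write $p\succeq q$ if $p\succ q$ or $p=q$.

A solution is *symmetric* if it ignores the order of the agents, and *ordinal* if it depends only on their rankings of states. It is a *dictatorship* if one fixed agent always receives its favorite.

**Information needed for social rankings.** The closest work is by Fleurbaey, Suzumura and Tadenuma [4], in the tradition of Arrow [5]. They show that local information, such as marginal rates of substitution, cannot support an anonymous Paretian ordering of allocations. Their companion paper [6] observes that allocation rules need less information than orderings. These results prescribe which parts of the preferences a ranking may use. We allow adaptive queries anywhere, observe only choices from convex sets, and determine the exact rate.

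Peters and Wakker [7] showed that, for continuous Pareto optimal choice in utility space, IIA implies rationality in two dimensions but not in more. Our results give the gap between the two axioms a computational meaning.

**Optimization from comparisons.** Single-agent methods commonly estimate a direction from comparisons and then use it [8–11]. DiBS and its extension to multi-task learning [12] apply this idea to several agents. We know of no earlier query lower bound that covers all rational bargaining solutions. We do not use the convergence results of [1, 12].

## 3 Rational bargaining with direction oracles

All proofs are in Appendix A.

### 3.1 Every rational compromise is expensive

**Definition 1 (Regular compromise).** A solution makes a *regular compromise* in the game $(\boldsymbol\ell,S_0)$ if $x_0=f(\boldsymbol\ell,S_0)$ satisfies the following conditions.

1. All costs belong to $\mathcal C_{\kappa'}$ for some $\kappa'<\kappa$.
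2. The profile has $m\le n-1$ distinct costs, and their gradients at $x_0$ are linearly independent.
3. The state $x_0$ is nobody's favorite.

**Example 1.** Let $n\ge3$. Split the agents into two nonempty groups with costs $\|x\|^2$ and $\|x-e_1\|^2$, and let $S_0=\{te_1+e_2:0\le t\le1\}$. This is the running example of [1], with the feasible segment moved off the axis. Every choice with $0<t<1$ is a regular compromise.

**Theorem 1 (The cost of one compromise).** *Let $f$ satisfy Axioms 1 and 3 and make a regular compromise in some game. There are $R,c>0$ such that, for all sufficiently small $\varepsilon$,*
$$Q_f(\varepsilon,R)\ge c\,\varepsilon^{-2},\qquad Q_f^{\rm rand}(\varepsilon,R)\ge c\,\varepsilon^{-1}.$$

Theorem 1 assumes neither continuity nor symmetry, and it holds for $\kappa$ arbitrarily close to $1$. By Example 1, it applies to any number of agents already in $\mathbb R^3$.

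The reason is that a ranking must treat distant states with equal costs consistently. Finitely many directions leave some uncertainty about which distant states have equal costs. The proof turns this uncertainty into a cycle, in the manner of a Scitovsky reversal [13].

**Theorem 2 (Dictatorship or polynomial cost).** *Let $n\ge N+1$, and let $f$ satisfy Axioms 1, 3 and 4. Then $f$ is a dictatorship or makes a regular compromise. In the second case it obeys the lower bounds of Theorem 1.*

### 3.2 The exponent is exact, and comparisons avoid it

Let $n\ge2$. For each $e\in\{\pm e_1,\dots,\pm e_n\}$, define $t^i_e(x)\ge0$ by $\ell^i(x^{*,i}+t^i_e(x)e)=\ell^i(x)$. Put
$$\psi^i(x)=\frac1{4n}\sum_e t_e^i(x)^2,\qquad f^{\rm E}(\boldsymbol\ell,S)=\arg\min_{x\in S}\max_i\psi^i(x).$$
Measuring preferences along reference rays follows the egalitarian equivalence of Pazner and Schmeidler [14]. For spherical preferences, $\psi^i(x)=\frac12\|x-x^{*,i}\|^2$, so $f^{\rm E}$ selects the midpoint in Example 1.

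**Theorem 3 (A matching upper bound).** *The solution $f^{\rm E}$ is well defined, ordinal and symmetric, and satisfies Axioms 1–4. For games of radius $1$ and $\varepsilon\le1/2$, it can be located within $\varepsilon$ by any of the following:*

1. *$O(\varepsilon^{-2})$ direction queries, for fixed $n,N,\kappa$;*
2. *$N\operatorname{poly}(n,\kappa)\,\varepsilon^{-2}\log(1/\varepsilon)$ direction queries;*
3. *$N\operatorname{poly}(n,\kappa)\log^2(1/\varepsilon)$ comparison queries.*

### 3.3 Independence of irrelevant alternatives is cheap

DiBS weights each direction by the distance to the agent's preferred state. We instead use a high power of an estimate $\hat\psi^i$ of $\psi^i$, constructed in Appendix A.4. Its precision depends on $n$ and $\kappa$ but not on $\varepsilon$. With $\alpha=2\kappa^4$, let
$$v(x)=\frac1N\sum_i\hat\psi^i(x)^{\alpha}\,u^i(x).$$
Define $f^{\rm D}(\boldsymbol\ell,S)$ to be the state $x^\dagger\in S$ with
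$$v(x^\dagger)\cdot(x-x^\dagger)\ge0\quad\text{for all }x\in S.\tag{1}$$

**Theorem 4 (IIA at logarithmic cost).** *For every $n\ge2$ and $\kappa>1$, problem (1) has exactly one solution. The resulting $f^{\rm D}$ is ordinal and symmetric, satisfies Axioms 1, 2 and 4, and compromises in Example 1. For $\varepsilon\le1/2$,*
$$Q_{f^{\rm D}}(\varepsilon,1)\le N\operatorname{poly}(n,\kappa)\log(1/\varepsilon).$$

The solution $f^{\rm D}$ is exactly Pareto optimal although its weights are inexact, because its directions are exact. For $n\ge3$, Theorem 1 shows that it must have revealed preference cycles.

Both $f^{\rm E}$ and $f^{\rm D}$ commute with translations, signed permutations of coordinates, and dilation by $2$. Hence the upper bounds extend to every radius, and both solutions select the midpoint in Example 1 when the groups have equal size.

## 4 Conclusion

For fixed $n\ge N+1$ and $\kappa>1$, the best continuous, Pareto optimal, non-dictatorial solutions have the following deterministic costs.

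| Consistency requirement | Oracle | Queries |
|---|---|---|
| Rationality | directions | $\Theta(\varepsilon^{-2})$ |
| Rationality | comparisons | $O(\log^2(1/\varepsilon))$ |
| IIA | directions | $O(\log(1/\varepsilon))$ |

We have not determined the exact randomized exponent, nor whether Theorem 2 holds when $n\le N$. Our upper bounds use queries at infeasible states, and the definition of $f^{\rm D}$ depends on $\kappa$.

## A Proofs

### A.1 Proof of Theorem 1

**Proof sketch.** We find two distant feasible sets whose choices almost form a cycle. A change of size $\varepsilon^2$ in the cost levels on one set completes the cycle. We then hide this change between the mediator's queries, as in a resisting oracle argument [15].

List the distinct costs as $\ell^1,\dots,\ell^m$. Agents sharing a cost will be perturbed together. Constants may depend on $f$, $\kappa$ and $(\boldsymbol\ell,S_0)$, but not on $\varepsilon$.

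**1. Costs as coordinates.** Put $z_i(x)=\ell^i(x)-\ell^i(x_0)$. Let $y(x)\in\mathbb R^{n-m}$ be orthonormal coordinates of the component of $x-x_0$ orthogonal to the $m$ gradients at $x_0$. The map $y$ is affine.

For small $\rho>0$, the map $(z,y)$ is a $C^2$ diffeomorphism from an open neighborhood $U$ of $x_0$ onto $(-\rho,\rho)^n$, with Lipschitz inverse $X$. We also require $\rho<\ell^i(x_0)-\min\ell^i$ for every $i$. Let $\Lambda\ge1$ bound the Lipschitz constant of $X$ and the Hessians of the costs. Choose $R$ so that the ball of radius $R$ contains $U$ and the preferred states.

We claim that
$$p,q\in U,\quad z(p)<z(q)\quad\Longrightarrow\quad p\succ q.\tag{2}$$
Join $p$ to $q$ by a straight line in the coordinates $(z,y)$. Every cost has a positive constant derivative along this path. Hence every cost strictly increases along each chord of a sufficiently fine inscribed polygon. Axiom 1 selects the initial point of each chord, and transitivity gives (2). The same argument applies to any profile whose costs, together with $y$, form a $C^1$ chart with convex image.

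**2. A tangent to the revealed indifference surface.** Define
$$L=\{z\in(-\rho,\rho)^m:\ z>z(p)\text{ for some }p\in U\text{ with }x_0\succeq p\}.$$
This set is open and upward closed in the cube. By (2), if $q\in U$ and $z(q)\in L$, then $x_0\succ q$. In particular $0\notin L$.

For each $i$, choose $p_i\in S_0$ with $\ell^i(p_i)<\ell^i(x_0)$. Put $a_i=Dz(x_0)(p_i-x_0)+\eta\mathbf 1$. By convexity, we can take $\eta>0$ so small that the $i$th entry of $a_i$ is negative for every $i$. Let
$$\Sigma=\Big\{\sum_i s_ia_i:\ s\ge0,\ \sum_i s_i\le s_0\Big\}.$$
For small $s_0$ and $s\ne0$, the point $p=x_0+\sum s_i(p_i-x_0)$ lies in $S_0\cap U$, and Taylor's theorem gives $z(p)<\sum s_ia_i$. Thus $\sum s_ia_i\in L$ whenever $s\ne0$.

Let $B=[-\rho/2,\rho/2]^m\setminus L$. For small $\varrho>0$, the compact sets $B$ and $\varrho\mathbf 1+\Sigma$ are disjoint, and their distance is at most $\varrho\sqrt m$. Take a closest pair $z_*\in B$ and $q_*=\varrho\mathbf 1+\sum s_ia_i$, and put $\nu=q_*-z_*\neq0$.

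As $\varrho\to0$, any limit point of $(z_*,s)$ satisfies $z_*=\sum s_ia_i\in B$, which forces $s=0$. We can therefore fix $\varrho$ such that $\sum s_i<s_0$, $z_*\in[-\rho/4,\rho/4]^m$, and the open ball with center $q_*$ and radius $\|\nu\|$ lies in $L$.

Increasing $s_i$ cannot reduce the distance, so $\nu\cdot a_i\ge0$. Decreasing a coordinate of $z_*$ slightly stays in $B$, so $\nu\ge0$. Since the $i$th entry of $a_i$ is negative, $\nu$ is not a multiple of any coordinate vector. We can thus choose $\theta\perp\nu$ with $\max_i|\theta_i|=1$ and $\theta_{\min}:=\min_i|\theta_i|>0$.

Put
$$Z(t,\sigma)=z_*+t\theta+\sigma\mathbf 1,\qquad K_1=\frac{2m}{\nu\cdot\mathbf 1},\qquad \delta=\min\Big\{\frac{\rho}{16},\frac1{2K_1}\Big\}.$$
Consider $|t|\le\delta$ and $|\sigma|\le2\delta$. If $\sigma>K_1t^2$, then $Z(t,\sigma)$ lies in the ball above, hence in $L$. If $\sigma\le-|t|$, then $Z(t,\sigma)\le z_*$, so it is not in $L$. As $L$ is open and upward closed, there is a 1-Lipschitz function $\gamma$ on $[-\delta,\delta]$ with
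$$Z(t,\sigma)\in L\iff\sigma>\gamma(t),\qquad -|t|\le\gamma(t)\le K_1t^2.\tag{3}$$

**3. Feasible sets with prescribed frontiers.** Set $a=\Lambda^{-3/2}$ and $K_0=5m\Lambda^3$, and let $d_0>0$ be small. Let $F$ be a quadratic with leading coefficient $K\ge K_0$ on an interval $J\subseteq[-\delta,\delta]$ with midpoint $t_J$. Call $F$ *admissible* if
$$|F'|<1,\qquad |F|<2\delta,\qquad \sqrt K\,|J|<d_0.$$
For a *side* $j\in\{0,1\}$, define an arc and a feasible set by
$$c(t)=X\Big(Z(t,F(t)),\ \big((2j-1)\rho/3+a\sqrt K(t-t_J)\big)e_1\Big),\qquad S=\operatorname{conv}c(J).$$
If $d_0$ is small enough, independently of $F$, then $S\subset U$, with $y_1\le-\rho/4$ on side $0$ and $y_1\ge\rho/4$ on side $1$. Also
$$a\sqrt K\,|t-t'|\le\|c(t)-c(t')\|\le\Lambda\sqrt{4m+a^2K}\,|t-t'|.\tag{4}$$

*Every point of $S$ off the arc is strictly dominated by a point on the arc.* Write such a point as $p=\mathbb E\,c(T)$, where $T$ is finitely supported with mean $\bar t$ and positive variance. Then $\mathbb E\,z(c(T))=z(c(\bar t))+K\operatorname{Var}(T)\mathbf 1$. Moreover, $\mathbb E\|c(T)-p\|^2\le\mathbb E\|c(T)-c(\bar t)\|^2$. Taylor's theorem at $p$ and (4) give
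$$z_i(p)-z_i(c(\bar t))\ge\Big(K-\tfrac12\Lambda^3(4m+a^2K)\Big)\operatorname{Var}(T)>0.$$

We can also locate the choice. Suppose that $F\ge\gamma$ on $J$, with equality at $t_*$. For small $\zeta>0$, the quadratic
$$F_\zeta(t)=F(t)+\zeta(t-t_*)^2-\zeta^3$$
is admissible. Build $c$ and $S$ from $F_\zeta$. Then
$$f(\boldsymbol\ell,S)=c(t)\quad\text{with}\quad|t-t_*|\le\zeta.\tag{5}$$
Indeed, Axiom 1 puts the choice on the arc. If its cost vector were in $L$, we would have $x_0\succ c(t)\succeq c(t_*)$. This would put $Z(t_*,\gamma(t_*))=z(c(t_*))+\zeta^3\mathbf 1$ in $L$, contrary to (3). Thus $F_\zeta(t)\le\gamma(t)\le F(t)$, which proves (5).

**4. Two sets on the verge of a cycle.**

*Claim.* For every $\vartheta>0$ and all sufficiently small $\varepsilon$, there are sets $S^0,S^1$ as in Step 3, on sides $0$ and $1$, and $C^2$ functions $\omega_i$ with compact support in $(-\rho,\rho)$, with two properties. First,
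$$\|\omega_i\|_\infty\le C_\vartheta\varepsilon^2,\qquad\|\omega_i'\|_\infty\le C_\vartheta\varepsilon,\qquad\|\omega_i''\|_\infty\le C\vartheta,\tag{6}$$
where $C$ does not depend on $\vartheta$. Second, relabel the costs on $S^1$ as $z_i+\omega_i(z_i)$ and leave those on $S^0$ unchanged. Then, for $j=0,1$, each point of the arc of $S^j$ within $2\varepsilon$ of $f(\boldsymbol\ell,S^j)$ is strictly dominated by a point of the other arc.

To prove the claim, fix $K=\max\{2K_1,K_0\}$ and $J=[-\delta_1,\delta_1]$, where
$$0<\delta_1\le\delta,\qquad K\delta_1\le\theta_{\min}/8,\qquad 2\sqrt K\,\delta_1<d_0.$$
Put $b_0=K\delta_1/100$. For $|b|\le b_0$, choose a minimizer $t(b)$ of $Kt^2-bt-\gamma(t)$ on $J$. Comparing the two optimality inequalities for $b<b'$ shows that $t(b)$ is nondecreasing. Comparison with $t=0$ and (3) give $|t(b)|\le2|b|/K\le\delta_1/50$.

Let $F_b$ be the vertical translate of $Kt^2-bt$ that touches $\gamma$ from above at $t(b)$. It is admissible, and $|F_b'|\le\theta_{\min}/3$.

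*Case A: $t(-b_0)<t(b_0)$.* Repeatedly bisect $[-b_0,b_0]$, keeping the half on which $t(\cdot)$ increases more. Let $\beta_k$ be the length of the $k$th interval and $\Delta_k$ the increase on it. Then $\Delta_k/2\le\Delta_{k+1}\le\Delta_k$, so $\beta_k/\Delta_k$ is bounded.

Put $E=16\varepsilon/(a\sqrt K)$, which is less than $\Delta_0$ for small $\varepsilon$. If some $\Delta_k$ is less than $E$, take the last $k$ with $\Delta_k\ge E$; then $\Delta_k<2E$. Otherwise take $k$ with $\beta_k\Delta_k\le\varepsilon^2$. Either way we obtain $b<b'$ such that $\beta=b'-b$ and $\Delta=t(b')-t(b)$ satisfy
$$\Delta\ge E,\qquad\beta\Delta=O(\varepsilon^2),\qquad\beta=O(\varepsilon).$$

Let $F^0=F_b$ and $F^1=F_{b'}$, and let $\bar t$ be the midpoint of their contact points. The function $F^1-F^0$ is affine with slope $-\beta$. It is nonnegative at $t(b)$ and nonpositive at $t(b')$. Hence $|F^1-F^0|\le\frac32\beta\Delta$ when $|t-\bar t|\le\Delta$.

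Fix a smooth $\chi$ supported in $[-2,2]$ with $\chi(s)=s$ on $[-1,1]$. Put
$$\tau=\max\{\Delta,\beta/\vartheta\},\qquad w(t)=8\beta\tau\,\chi\big((t-\bar t)/\tau\big).$$
For small $\varepsilon$, the support of $w$ is interior to $J$. When $\Delta/4\le|t-\bar t|\le\Delta$, the function $F^1+w-F^0$ has the sign of $t-\bar t$ and absolute value at least $\beta\Delta/2$.

Build $S^j$ from $F^j_\zeta$, with $\zeta\le\Delta/8$ small enough to preserve these signs and to keep the slopes below $\theta_{\min}/2$ in absolute value. The map $\phi_i(t)=Z_i(t,F^1_\zeta(t))$ has $|\phi_i'|\ge\theta_{\min}/2$ and bounded second derivative. Define $\omega_i=w\circ\phi_i^{-1}$, extended by zero. The bounds (6) follow from $\beta\tau\le\beta\Delta+\beta^2/\vartheta$, $\beta=O(\varepsilon)$ and $\beta/\tau\le\vartheta$.

The relabeled costs along the arc on side $1$ are $Z(t,F^1_\zeta(t)+w(t))$. By (4) and (5), an arc point within $2\varepsilon$ of the choice has $t-\bar t\in[-\frac34\Delta,-\frac14\Delta]$ on side $0$, and $t-\bar t\in[\frac14\Delta,\frac34\Delta]$ on side $1$. In each case the point with the same $t$ on the other arc strictly dominates it.

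*Case B: $t(-b_0)=t(b_0)=t_*$.* Put
$$s=2Kt_*,\qquad K'=\Big(\frac{ab_0}{32\varepsilon}\Big)^2,\qquad h=\frac{b_0}{2K'}=O(\varepsilon^2).$$
Write $\xi=t-t_*$. On $|\xi|\le2h$, define
$$F^0=\gamma(t_*)+(s-b_0)\xi+K'\xi^2,\qquad F^1=\gamma(t_*)+(s+b_0)\xi+K'\xi^2.$$
For small $\varepsilon$ we have $K'\ge K$, so these quadratics lie above $F_{b_0}$ and $F_{-b_0}$, respectively. They therefore touch $\gamma$ from above at $t_*$. They are admissible because their slopes are at most $|s|+3b_0<1$ in absolute value and $h\sqrt{K'}=O(\varepsilon)$.

Let $\omega_i$ be $h(\theta_i+s)$ times a fixed cutoff function that equals $1$ on $[-\rho/2,\rho/2]$. Then (6) holds. Relabeling turns the graph of $F^1$ into that of $\widetilde F^1(t)=F^1(t-h)+sh$, and
$$\widetilde F^1-F^0=(2\xi-h)(b_0-K'h)=\tfrac12b_0(2\xi-h).$$

Build $S^j$ from $F^j_\zeta$ with $\zeta\le h/8$. By (4), a distance of $2\varepsilon$ along either arc changes $t$ by at most $h/8$. Thus the points in the claim have $|\xi|\le h/4$ on side $0$. After relabeling, they have $3h/4\le\xi\le5h/4$ on side $1$. Both graphs are defined on both ranges. Their difference is at most $-b_0h/4$ on the first range and at least $b_0h/4$ on the second. These signs persist for small $\zeta$, which proves the claim.

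**5. Hiding the relabeling.** Let $\lambda:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-\rho/4]$ and to $1$ on $[\rho/4,\infty)$. Define, on all of $\mathbb R^n$,
$$\tilde\ell^i(x)=\ell^i(x)+\lambda(y_1(x))\,\omega_i(z_i(x)).$$
The gradient of $\ell^i$ is bounded where $|z_i|<\rho$. The product rule therefore gives
$$\|\nabla^2\tilde\ell^i-\nabla^2\ell^i\|\le C\Big(\|\lambda''\|_\infty\|\omega_i\|_\infty+(1+\|\lambda'\|_\infty)\|\omega_i'\|_\infty+\|\omega_i''\|_\infty\Big).$$
Since $\kappa'<\kappa$, we can fix $\vartheta$, and then $c_1>0$, such that $\tilde\ell^i\in\mathcal C_\kappa$ whenever $\varepsilon$ is small and
$$\|\lambda'\|_\infty\le c_1\varepsilon^{-1},\qquad\|\lambda''\|_\infty\le c_1\varepsilon^{-2}.\tag{7}$$

We may assume $|\omega_i'|\le1/2$. The perturbation then has three further properties.

- It vanishes near $x^{*,i}$, by the choice of $\rho$. So the preferred states are unchanged.
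- Wherever $\lambda'(y_1)=0$, we have $\nabla\tilde\ell^i=(1+\lambda\omega_i')\nabla\ell^i$. So the direction oracle is unchanged there.
- For fixed $y$, each map $z_i\mapsto z_i+\lambda(y_1)\omega_i(z_i)$ is an increasing diffeomorphism of $(-\rho,\rho)$. So (2) also holds for $\tilde{\boldsymbol\ell}$.

**6. The cycle.** Suppose that (7) holds and
$$\|f(\tilde{\boldsymbol\ell},S^j)-f(\boldsymbol\ell,S^j)\|\le2\varepsilon\quad\text{for }j=0,1.\tag{8}$$
On each $S^j$, the two profiles rank states identically. Hence $p^j=f(\tilde{\boldsymbol\ell},S^j)$ lies on the arc. By the claim, some $q^1\in S^1$ strictly dominates $p^0$ under $\tilde{\boldsymbol\ell}$, and some $q^0\in S^0$ strictly dominates $p^1$. For this profile,
$$p^0\succeq q^0\succ p^1\succeq q^1\succ p^0,$$
contradicting Axiom 3. It remains to obtain (7) and (8) from a mediator that makes too few queries.

*Deterministic mediators.* Run a mediator with $Q$ queries on $(\boldsymbol\ell,S^0)$ and $(\boldsymbol\ell,S^1)$. The $y_1$-coordinates of its queries cut $(-\rho/4,\rho/4)$ into at most $2Q+1$ intervals. Those of length at least $\rho/(8Q+4)$ have total length at least $\rho/4$.

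Let $\lambda'$ consist of one rescaled copy of a fixed nonnegative bump inside each such interval. Give the copies a common height, chosen so that the total integral is $1$. Then $\|\lambda'\|_\infty=O(1)$ and $\|\lambda''\|_\infty=O(Q+1)$. Thus (7) holds if $Q\le c\varepsilon^{-2}$ for a small constant $c$. Both runs receive the same answers under $\tilde{\boldsymbol\ell}$ and return the same outputs. Correctness gives (8).

*Randomized mediators.* Divide $(-\rho/4,\rho/4)$ into $M=\lfloor c_2/\varepsilon\rfloor$ equal intervals, and suppose that $Q\le M/8$. Some interval is visited by either of the two unperturbed runs with probability at most $1/4$. Put the entire transition of $\lambda$ inside it. For small $c_2$, (7) holds.

For each $j$, use the same random seed on $(\boldsymbol\ell,S^j)$ and $(\tilde{\boldsymbol\ell},S^j)$. With probability at least $1-\frac13-\frac13-\frac14>0$, both outputs are correct and they coincide. This gives (8). ∎

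### A.2 Proof of Theorem 2

Suppose that $f$ makes no regular compromise. Call a pair $(\boldsymbol\ell,p)$ *regular* if the costs lie in some $\mathcal C_{\kappa'}$ with $\kappa'<\kappa$ and all $N$ gradients at $p$ are linearly independent. Whenever the chosen state is regular, it is somebody's favorite.

If $S$ is a ball of positive radius, a regular point is the favorite of at most one agent, because the gradient at a favorite is normal to the sphere. Favorites depend continuously on the game.

**1. One agent wins on all regular balls.** On a ball consisting of regular points, exactly one agent receives its favorite. By Axiom 4, this agent is constant along any continuous path of such games.

Any two regular pairs are joined by a path of regular pairs. First deform each $\ell^i$ linearly to $\frac{\mu_i}2\|x-p+u^i(p)\|^2$, where $\mu_i$ is its lower Hessian bound. This preserves the directions at $p$ and does not increase the condition number bound. Then move $p$, the $\mu_i$, and the directions. Independent $N$-tuples of unit vectors form a path-connected set because $N<n$.

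By compactness, balls of one sufficiently small radius consist of regular points all along the path. Any ball of regular points can be shrunk concentrically to that radius or a smaller one. Hence the same agent, say agent $1$, wins on all such balls.

**2. That agent wins on larger balls.** For $p\ne x^{*,1}$, let $B_r$ be the closed ball with radius $r$ and center $p+ru^1(p)$. Agent $1$'s favorite in $B_r$ is $p$.

If $(\boldsymbol\ell,p)$ is regular, Step 1 gives $f(\boldsymbol\ell,B_r)=p$ for small $r$. The set of $r>0$ with this property is closed by continuity. It is also open. For nearby radii the choice is close to $p$, hence regular, hence somebody's favorite, while the other agents' favorites stay away from $p$. So the equality holds for all $r>0$.

Every pair $(\boldsymbol\ell,p)$ is a limit of regular pairs: mix each cost with a little of a spherical quadratic and add a small generic linear function. By continuity, $f(\boldsymbol\ell,B_r)=p$ for every profile, every $p\neq x^{*,1}$ and every $r>0$. Consequently,
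$$\nabla\ell^1(p)\cdot(q-p)>0\quad\Longrightarrow\quad p\succ q.$$

**3. That agent is a dictator.** Suppose that $q=f(\boldsymbol\ell,S)$ differs from agent $1$'s favorite, and let $p$ be the midpoint of these two states. Strict convexity gives $\nabla\ell^1(p)\cdot(q-p)>0$, so $p\succ q$. But $p\in S$, so $q\succ p$, a contradiction. ∎

### A.3 Proof of Theorem 3

When considering one agent, we drop its index and normalize so that $x^*=0$, $\ell(0)=0$ and $I\preceq\nabla^2\ell\preceq\kappa I$. Write $r=\|x\|$.

**1. Properties of the index.** We have $\psi=\Psi\circ\ell$, where
$$\frac1\kappa\le\Psi'\le1,\qquad\frac{r^2}{2\kappa}\le\psi\le\frac{\kappa r^2}2,\qquad\frac r\kappa\le\|\nabla\psi\|\le\kappa r,\qquad\operatorname{Lip}(\nabla\psi)\le2\kappa^3.\tag{9}$$
To see this, put $\Phi(t)=\ell(te)$. As a function of the level $l=\Phi(t)$, the quantity $t^2/2$ has first derivative $t/\Phi'(t)\in[1/\kappa,1]$. Its second derivative is $(\Phi'-t\Phi'')/(\Phi')^3$, which is at most $\kappa^2/(2l)$ in absolute value. Averaging over $e$ and using $\|\nabla\ell\|^2\le2\kappa\ell$ gives (9).

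**2. The axioms.** Let $W=\max_i\psi^i$, and let $x^\dagger$ minimize $W$ on $S$. At the midpoint of $x^\dagger$ and $x\in S$, each normalized cost lies at least $\|x-x^\dagger\|^2/8$ below the larger of its two endpoint values. Since $\Psi'\ge1/\kappa$,
$$W(x)-W(x^\dagger)\ge\frac{\|x-x^\dagger\|^2}{8\kappa}.\tag{10}$$
Thus the minimizer is unique, and Axioms 1–3 follow. Axiom 4 follows from uniqueness and the continuous dependence of $\psi$ on $\ell$. Symmetry and ordinality hold by definition.

**3. Estimating the index.** Comparisons determine each $t_e$ by bisection, at a cost logarithmic in the precision. With directions, we trace indifference curves, a classical method [16].

**Lemma 1.** *For $0<\eta\le1$, an estimate $\psi^\#(x)$ with $|\psi^\#(x)-\psi(x)|\le\eta r^2$ can be computed with $O(n^2\kappa^5/\eta)$ direction queries. The estimate commutes with signed permutations and dilations, and for fixed $x$ it depends continuously on $\ell$.*

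*Proof.* Put $\psi^\#(0)=0$. For unit vectors $a,b$ with $a\cdot b\ge0$, define
$$d(s)=(1-s)a+sb,\qquad G(\sigma,s)=\log\ell\big(\exp(\sigma)\,d(s)\big),\qquad0\le s\le1.$$
The first and second partial derivatives of $\exp(\sigma)d(s)$ have norm at most twice the norm of that point. Hence the first partial derivatives of $G$ are bounded by $4\kappa$ and the second by $28\kappa^2$. Convexity gives $G_\sigma\ge1$.

The slope $A=-G_s/G_\sigma=-(u\cdot d')/(u\cdot d)$ is obtained from one direction query, and $|A|\le4\kappa$. Take $M$ steps of the form $(\sigma,s)\mapsto(\sigma+A/M,\,s+1/M)$. The first-order change in $G$ vanishes at each step, so the total change is at most $350\kappa^4/M$.

For a reference vector $e$, start at $x$ and apply this procedure twice, from $x/r$ to $e'$ and then from $e'$ to $e$. Here $e'$ is a signed coordinate vector with $e'\perp e$ and $e'\cdot x\ge0$. Since $G_\sigma\ge1$, the final radius $\hat t$ satisfies $|\log(\hat t/t_e)|\le700\kappa^4/M$. Average $\hat t^2/2$ over all such $e'$, and then over $e$. As $t_e^2\le\kappa r^2$, it suffices to take $M=O(\kappa^5/\eta)$. The stated invariance and continuity are properties of each step. ∎

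**4. Fixed dimension.** Suppose that $x^\dagger$ is known to lie in a ball of radius $r_k=2^{-k}$. Cover this ball by a cubic grid of mesh $\varsigma r_k$, and estimate each $\psi^i$ at the vertices with error $\varsigma^2r_k^2$. By (9), multilinear interpolation has uniform error $O(n\kappa^3\varsigma^2r_k^2)$.

Minimize the maximum of the interpolants over the feasible part of the ball. For a small constant $\varsigma=\varsigma(n,\kappa)$, inequality (10) puts the result within $r_k/2$ of $x^\dagger$. This stage costs $O(r_k^{-2})$ queries. Summing until $r_k\le\varepsilon$ proves item 1.

**5. Polynomial dependence on dimension.** We use the center-of-gravity method [15]. Start with $P_1=S$, and let $x_t$ be the centroid of $P_t$ within the affine hull of $S$. Given a vector $g_t$, put
$$P_{t+1}=\{x\in P_t:\ g_t\cdot(x-x_t)\le0\}.$$
Stop if $g_t$ is orthogonal to that hull.

**Lemma 2.** *Let $S$ lie in the unit ball, let $0<\eta\le1/2$, and run $\lceil3n\log(1/\eta)\rceil$ steps. For every $p\in S$, there are a step $t$ and a point $q\in S$ with $\|q-p\|\le2\eta$ and $g_t\cdot(q-x_t)\ge0$.*

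*Proof.* If the method stops early, take $q=p$. Otherwise, use Grünbaum's theorem [17]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The final set therefore has smaller volume than $p+\eta(S-p)$. Some point $q$ of the latter set has been removed. ∎

At each $x_t$, estimate all the $\psi^i$ within $\eta$, and select an agent $i$ with the largest estimate. With directions, take $g_t=u^i(x_t)$. With comparisons, take a finite-difference estimate of $\nabla\psi^i(x_t)$ with error at most $\eta$. By (9), this needs $n+1$ values of $\psi^i$ with precision polynomial in $\eta/(n\kappa)$.

Apply Lemma 2 to $p=x^\dagger$. In either case $\nabla\psi^i(x_t)\cdot(q-x_t)\ge-2\eta$. Convexity of $\ell^i$ and (9) then give $\psi^i(q)\ge\psi^i(x_t)-2\kappa\eta$. Since $W$ is $2\kappa$-Lipschitz on the unit ball, $W(x_t)\le W(x^\dagger)+8\kappa\eta$.

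The iterate with the least estimated $W$ thus has value at most $W(x^\dagger)+10\kappa\eta$. By (10), the choice $\eta=\varepsilon^2/(80\kappa^2)$ proves items 2 and 3. ∎

### A.4 Proof of Theorem 4

**Proof sketch.** A sufficiently convex transformation makes a regular quasiconvex function convex, an idea from the theory of concavifiability [18]. We show that the corresponding weighted direction field remains monotone when the weights are only approximate in the $C^1$ sense. We keep the normalization of Appendix A.3.

**1. Constructing the weights.** Put $\delta=1/(4\kappa^4)$ and $\varsigma=\delta/(44\kappa^3n)$. Let $\psi^\#$ be the estimate of Lemma 1 with $\eta=\varsigma^2$.

Use the $J_1$ triangulation [19]. Its simplices have vertices $w_0\in(2\mathbb Z)^n$ and $w_j=w_{j-1}\pm e_{\pi(j)}$ for $1\le j\le n$, where $\pi$ is a permutation. It is invariant under signed permutations. For $k\in\mathbb Z$, let $I_k$ interpolate $\psi^\#$ linearly on this triangulation scaled by $\varsigma2^k$. Define $\hat\psi(0)=0$ and
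$$\hat\psi(x)=\sum_{k\in\mathbb Z}\max\{0,\,1-|\log_2r-k|\}\,I_k(x).$$
One evaluation uses at most $2(n+1)$ values of $\psi^\#$, hence $\operatorname{poly}(n,\kappa)$ direction queries.

For a term that contributes at $x$, the mesh lies in $[\varsigma r/2,\,2\varsigma r]$, and the vertex errors are at most $4\varsigma^2r^2$. Each partial derivative of $I_k$ is a difference quotient along an edge. Thus (9) gives
$$|I_k-\psi|\le8\kappa^3n\varsigma^2r^2,\qquad\|\nabla I_k-\nabla\psi\|\le20\kappa^3n\varsigma r.$$
The coefficients in the sum add up to $1$. Almost everywhere at most two are active, each with gradient norm at most $1.5/r$. Therefore $\hat\psi$ is locally Lipschitz away from $0$, and
$$\frac{r^2}{4\kappa}\le\hat\psi\le\kappa r^2,\qquad\|\nabla\hat\psi-\nabla\psi\|\le\delta r\quad\text{a.e.}\tag{11}$$

**2. The weighted direction is monotone.** At a point of differentiability, write a test vector as $\xi=au+b$ with $b\perp u$. We have $Du=(I-uu^\top)\nabla^2\ell/\|\nabla\ell\|$ and $r\le\|\nabla\ell\|\le\kappa r$. Hence
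$$\xi^\top Du\,\xi\ge\frac{\|b\|^2-\kappa|a|\|b\|}{\|\nabla\ell\|}\ge\frac{\|b\|^2}{2\kappa r}-\frac{\kappa^2a^2}{2r}.$$
Since $\nabla\psi$ is a positive multiple of $u$, (9) and (11) give
$$a\,\xi\cdot\nabla\hat\psi\ge\frac{ra^2}\kappa-\delta r|a|\|\xi\|\ge\frac{ra^2}{2\kappa}-\frac{\kappa\delta^2r}2\|\xi\|^2.$$
With $\alpha=2\kappa^4$, this yields
$$\frac{\alpha}{\hat\psi}\,a\,\xi\cdot\nabla\hat\psi\ge\frac{\kappa^2a^2}r-\frac{\|\xi\|^2}{4\kappa^2r}.$$
Adding the first and last estimates, we obtain
$$\xi^\top D(\hat\psi^\alpha u)\,\xi\ge\frac{\hat\psi^\alpha}{4\kappa r}\|\xi\|^2\ge(4\kappa)^{-\alpha-1}r^{2\alpha-1}\|\xi\|^2.$$

Integrate along almost every segment, and extend to all segments by continuity. At least half of any segment $[x,x']$ is at distance at least $\|x-x'\|/4$ from the preferred state. Averaging over the agents gives
$$(v(x)-v(x'))\cdot(x-x')\ge\mu_0\|x-x'\|^{2\alpha+1},\qquad\mu_0=(64\kappa)^{-\alpha-1}.\tag{12}$$

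**3. The axioms.** Brouwer's theorem, applied to $x\mapsto\operatorname{proj}_S(x-v(x))$, gives a solution of (1). By (12) it is unique. Axiom 2 follows because $v$ does not depend on $S$.

If $x\in S$ strictly dominated $x^\dagger$, every weight at $x^\dagger$ would be positive and every $u^i(x^\dagger)\cdot(x-x^\dagger)$ would be negative. This contradicts (1) and proves Axiom 1.

When the costs converge, the fields $v$ converge locally uniformly, by Lemma 1 and (11). Every limit of solutions then solves the limiting problem, so uniqueness gives Axiom 4. Symmetry, ordinality and the invariances stated in Section 3.3 follow from the construction.

At either endpoint in Example 1, one group's direction is orthogonal to the segment and the other group's direction has a nonzero inward component. Thus neither endpoint satisfies (1).

**4. The algorithm.** Run Lemma 2 with $g_t=v(x_t)$. By (11), $\|g_t\|\le(4\kappa)^\alpha$. By (1) and (12), the point $x=x^\dagger$ satisfies
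$$g_t\cdot(x_t-x)\ge\mu_0\|x_t-x\|^{2\alpha+1}\quad\text{for all }t.$$
Output any $\hat x\in S$ satisfying these inequalities. Finding one requires no further queries.

Apply Lemma 2 to the midpoint $p$ of $\hat x$ and $x^\dagger$. For some $t$,
$$\frac{\mu_0}2\Big(\|x_t-\hat x\|^{2\alpha+1}+\|x_t-x^\dagger\|^{2\alpha+1}\Big)\le g_t\cdot(x_t-p)\le2\eta(4\kappa)^\alpha.$$
Hence $\|\hat x-x^\dagger\|\le\varepsilon$ for a choice of $\eta$ with $\log(1/\eta)=O(\kappa^4\log(\kappa/\varepsilon))$. There are $O(n\log(1/\eta))$ steps, and each uses $N\operatorname{poly}(n,\kappa)$ direction queries. ∎
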